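# Breakdown of Cyclic Group Descent for the Group LAD-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group LAD-LASSO is meant to resist outliers, and it is commonly computed one group of coefficients at a time. This paper asks how much contamination that computation can withstand. There are $K$ groups of equal size, the penalty is small, and the sample is large. The clean predictors are standard normal, and the contaminated predictors are standard normal within each group. Cyclic descent with exact group updates then has bounded error at every contamination rate below $1/(1+\sqrt K)$. An example shows that this rate is asymptotically sharp, even for random starting values. Let $L\ge2$, and let $K\ge 2L$ be even and divisible by $L$. At rates above $1/\{1+\sqrt K\cos(\pi/(4L))\}$, observations with predictor covariance at most $2L\,I$ can create a trap that attracts a whole ball of starting values. The descent then converges geometrically to a point arbitrarily far from the truth, although the exact minimizer is consistent. A version with normal errors and no outliers forces a number of sweeps at least proportional to the signal-to-noise ratio.

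Keywords: **Group LAD-LASSO, Block coordinate descent, Breakdown point, Robust variable selection**

## 1 Introduction

A robust regression method has two parts, a criterion and an algorithm that minimizes it. Theory usually describes the first, while the analyst receives the output of the second. For nonconvex criteria, the two can have very different robustness (Hawkins and Olive, 2002). Least absolute deviation (LAD) regression appears safer because its criterion is convex. Its minimizer tolerates a fraction of outlying responses that depends on the design (Ellis and Morgenthaler, 1992). For Gaussian designs with many more observations than predictors, the fraction is about $0.239$ (Dwork et al., 2007).

Variable selection is added through a penalty, as in the LAD-LASSO (Wang et al., 2007) and the group LASSO (Yuan and Lin, 2006). Lilly and Billor (2018) combined these into the group LAD-LASSO and its adaptive version. They state an oracle property for the minimizer of the adaptive criterion. They compute both estimators by changing the loss in the group descent algorithm of Breheny and Huang (2015), and they experiment with contamination rates of up to 30%.

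The usual convergence theory for group descent (Tseng, 2001) does not guarantee a minimizer here, because the LAD loss is neither smooth nor separable. Li and Arce (2004) give a five-point data set on which coordinate descent stops too early. Wu and Lange (2008) discuss this example and find the problem mild in practice. Kim and Basu (2025) observe stalling along the regularization path, propose random perturbations as a remedy, and leave a convergence analysis open. Naik and Kundu (2026) give a recent study of coordinate descent for LAD. We know of no earlier work that finds how much contamination is needed to defeat these algorithms.

This paper shows that about $n/\sqrt K$ of the $n$ observations are necessary and, for a suitable design, sufficient. The setting is exact cyclic descent over $K$ equal groups, with normal predictors, a small penalty and large $n$. The main result is a trap that attracts the iterates, so that neither a random start nor perturbations of bounded total size escape it once the signal is strong. The predictors that form the trap have covariance bounded independently of $K$. For this reason the exact minimizer tolerates a constant fraction of them, whatever their responses.

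Two older phenomena are related. Descent methods can zigzag into a kink of a convex function (Wolfe, 1975), and the coordinatewise median has a contamination bias that grows with the square root of the dimension (Chen et al., 2018). Our construction has to keep the iterates near the kink through a long sweep, and a reflection identity makes this possible.

Section 2 describes the model and the algorithm. Section 3 gives the construction and the theorems, Section 4 draws two consequences, and Section 5 concludes. The proofs are in the Appendix.

## 2 Group LAD-LASSO and Group Descent

Let the $p=Kd$ predictors form $K$ groups of size $d$. The first $n-m$ observations follow the linear model

$$y_i=\sum_{k=1}^K x_{ik}^T\beta_k+\varepsilon_i .\tag{1}$$

The last $m$ observations come from a second population, and $\nu=m/n$ is the contamination rate. The adaptive group LAD-LASSO minimizes

$$Q(b)=\frac12\sum_{i=1}^n|y_i-x_i^Tb|+n\sum_{k=1}^K\lambda_k\|b_k\|.\tag{2}$$

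Equal values of $\lambda_k$ give the group LAD-LASSO. All norms are Euclidean, or Frobenius for matrices, unless marked otherwise.

An *update* of group $k$ replaces $b_k$ by any minimizer of $Q$ with the other groups held fixed. A *sweep* updates groups $1,\dots,K$ in order, and *cyclic group descent* repeats sweeps indefinitely. For $d=1$ this is ordinary cyclic coordinate descent. Lilly and Billor do not specify their update, so we study this exact form.

Two quantities describe the error:

$$\kappa=\frac{m\sqrt K}{n-m},\qquad \psi(r)=E\exp\Big(-\frac{\varepsilon_1^2}{2r^2}\Big).\tag{3}$$

When $P(\varepsilon_1=0)=0$, the function $\psi$ increases continuously and strictly from $\psi(0)=0$ to $1$. For normal errors with variance $\sigma^2$, it is $\psi(r)=r/\sqrt{r^2+\sigma^2}$.

## 3 Breakdown of Group Descent

### 3.1 Construction of the Trap

Fix an integer $L\ge2$, and put $\omega=\pi/(2L)$ and $\rho=\cos(\omega/2)$. Call $K$ *admissible* if it is even and $K=JL$ for an integer $J\ge2$.

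For each $i>n-m$, take independent vectors $z_{i0},\dots,z_{i,J-1}\sim\mathcal N(0,I_d)$ and an independent $g_i\sim\mathcal N(0,1)$. Set $z_{iJ}=z_{i0}$. For $k=jL+l$ with $0\le j<J$ and $1\le l\le L$, define

$$x_{ik}=(-1)^k\big\{\cos((l-\tfrac12)\omega)\,z_{ij}+\sin((l-\tfrac12)\omega)\,z_{i,j+1}\big\},\qquad y_i=\tau g_i,\tag{4}$$

where $\tau\ge0$. For a unit vector $u\in\mathbb R^d$ and $R>0$, the true coefficients are

$$\beta_k=Ru/\sqrt K,\qquad k=1,\dots,K,\tag{5}$$

so that $\|\beta\|=R$.

Each $x_{ik}$ is $\mathcal N(0,I_d)$. Section 6.4 shows that $\operatorname{cov}(x_i)\preceq2L\,I_p$ and $x_i^T\beta=0$. Thus these observations follow the true regression, with noise level $\tau$. When $\tau=0$, they put a ridge in $Q$ that passes through both the origin and $\beta$. The descent is drawn onto this ridge and comes to rest before it has traveled far along it.

### 3.2 Theoretical Properties

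We use the following assumptions. The quantities $K$, $d$, $\nu$ and $\beta$ may vary with $n$.

- **(A1)** For $i\le n-m$, the $x_i$ are iid $\mathcal N(0,I_p)$. The errors are iid and independent of them, with a fixed law satisfying $P(\varepsilon_1=0)=0$.
- **(A2)** For $i>n-m$, the $x_i$ are iid and each group $x_{ik}$ is $\mathcal N(0,I_d)$. The dependence between groups is unrestricted. The responses are arbitrary and may depend on all the other data.
- **(A3)** We have $\nu\le1/2$ and $K\sqrt{p\log n/n}=o(\nu)$. The tuning parameters may depend on the data, but $(\sum_k\lambda_k^2)^{1/2}\le\bar\lambda$ for a deterministic $\bar\lambda=o(\nu)$.

For fixed $K$, $d$ and $\nu$, (A3) asks only that the tuning parameters tend to zero. When every group is nonzero, this follows from the condition $\sqrt n\max_k\lambda_k\to0$ used by Lilly and Billor.

We begin with what the algorithm does guarantee.

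**Theorem 1.** *(Error Bound) Under (A1)–(A3), every cluster point $b$ of cyclic group descent satisfies*

$$\psi(\|b-\beta\|)\le(1+o_p(1))\,\kappa,$$

*uniformly over starting values and over the last $m$ responses.*

For normal errors and $\kappa$ bounded below $1$, the error is therefore asymptotically at most $\sigma\kappa/\sqrt{1-\kappa^2}$. The bound is easy to attain from the usual starting value, zero.

**Theorem 2.** *(Zero Start) Assume (A1)–(A3), except that the $\lambda_k\ge0$ may be arbitrary. Let the last $m$ responses be zero, let $\|\beta_1\|=\dots=\|\beta_K\|$, and suppose that $\psi(\|\beta\|)\le\alpha\kappa$ for a fixed $\alpha<1$. With probability tending to one, every change of a single group from $b=0$ strictly increases $Q$.*

Theorem 2 covers fully standard normal designs in which only responses are altered. A pathwise descent started at zero then returns zero for every tuning parameter. However, this concerns one starting point, and a small perturbation might release the algorithm. The next theorem, which is the main result, excludes that remedy for the design (4).

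Let the descent begin at zero, and let an arbitrary vector $s_t$ be added to the iterate before sweep $t=0,1,\dots$. Thus $s_0$ is the starting value, and the later $s_t$ are optional perturbations.

**Theorem 3.** *(Attracting Trap) Fix $L\ge2$ and $\alpha\in(0,1)$. There are constants $c,C>0$ and $\gamma\in(0,1)$, depending only on $L$ and $\alpha$, with the following property. Assume (A1), (A3), (4) and (5), with $K$ admissible and*

$$\psi(R)\le\alpha\rho\kappa .$$

*With probability tending to one, both statements below hold for all runs at once.*

*(a) If $S=T\tau+\sum_{t<T}\|s_t\|\le c\nu^2R$, then every iterate in the first $T$ sweeps satisfies $\|b\|\le CS/\nu$ and $\|b-\beta\|\ge R/2$.*

*(b) If $\tau=0$, $\|s_0\|\le c\nu^2R$ and $s_t=0$ for $t\ge1$, then the iterates converge. Their limit has norm at most $C\|s_0\|/\nu$. After $t$ sweeps, they are within $C\gamma^t\|s_0\|/\nu$ of it.*

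The constants do not depend on $K$, $d$ or $n$. Since $\alpha\rho$ can be taken arbitrarily close to $1$, the constant in Theorem 1 cannot be improved, even if any null set of starting values is discarded. When $\alpha\rho\kappa\ge1$, Theorem 3 places no restriction on $R$.

The last theorem shows that the failure belongs to the algorithm.

**Theorem 4.** *(Exact Minimizer) Assume (A1)–(A3), and let $\hat\beta$ minimize $Q$.*

*(a) If the last $m$ predictor vectors are normal with covariance at most $\Lambda I_p$, for fixed $\Lambda$, then for all choices of their responses*

$$\psi(\|\hat\beta-\beta\|)\le(\sqrt\Lambda+o_p(1))\,\frac{m}{n-m}.$$

*(b) Under (4) and (5), with $L$ fixed, $\psi(\|\hat\beta-\beta\|)=O_p(\sqrt{p\log n/n}+\bar\lambda)$. In particular, $\|\hat\beta-\beta\|\to_p0$.*

## 4 Two Consequences

In this section, $K$ is fixed and admissible, $d$ is fixed, $\bar\lambda\to0$, and $m/n$ tends to a limit $\nu\in(0,1/2)$. We also write $\kappa$ for its limit $\nu\sqrt K/(1-\nu)$.

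### 4.1 The Breakdown Point

**Corollary 1.** *Assume (A1) and (A2).*

*(a) If $\nu<1/(1+\sqrt K)$, every cluster point of every unperturbed run lies within $\psi^{-1}(\kappa)+o_p(1)$ of $\beta$.*

*(b) If $\nu>1/(1+\rho\sqrt K)$, use (4) with $\tau=0$. For every $M$ there is a $\beta$ such that, with probability tending to one, every unperturbed run started in the ball $\|b\|\le M$ converges to a point at distance at least $M$ from $\beta$.*

Part (a) is Theorem 1 with $\kappa<1$. In part (b) we have $\rho\kappa>1$, so Theorem 3 applies with any $\alpha\in(1/(\rho\kappa),1)$ and $R$ large.

For example, take 80 groups and $L=2$. On the design (4), the descent has bounded error below a contamination rate of 10.0%, and it can be broken at 10.8%. On the same design, Theorem 4 shows that the exact minimizer has bounded error at every rate below one third, for every admissible $K$.

### 4.2 Data without Outliers

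Draw the predictors iid from a mixture that gives weight $1-\nu$ to $\mathcal N(0,I_p)$ and weight $\nu$ to the law in (4). Their covariance lies between $(1-\nu)I_p$ and $(1+2L\nu)I_p$. Let all $n$ responses follow (1) and (5), with iid $\mathcal N(0,\sigma^2)$ errors. This model satisfies both assumptions of Lilly and Billor's theory.

**Corollary 2.** *In this model, suppose that $\nu>1/(1+\rho\sqrt K)$. There is a $c'>0$, depending only on $L$ and $\kappa$, such that the following holds with probability tending to one. From every starting value of norm at most $c'\nu^2R$, the error remains at least $R/2$ throughout the first $\lfloor c'\nu^2R/\sigma\rfloor$ sweeps.*

To see this, condition on the mixture labels and apply Theorem 3(a) with $\tau=\sigma$. Setting the responses of the second component to zero gives the case $\tau=0$. Hence Corollary 1(b) can also be realized by altering only the responses of an iid sample.

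For unpenalized least squares, the distance to the minimizer contracts at a rate determined by the design alone, so the required number of sweeps grows like $\log R$. Under the LAD loss, it grows at least linearly in $R$.

## 5 Conclusions

Under (A1)–(A3), the worst-case breakdown point of cyclic group descent is asymptotically $K^{-1/2}$. Predictors of bounded covariance are enough to approach this limit, while the exact minimizer keeps a breakdown point bounded away from zero. Robustness results for the group LAD-LASSO therefore do not carry over to this way of computing it.

The attracting trap uses a constructed design and a known cyclic order. We do not claim it for random or greedy orders, for smoothed losses, or for a start that is already close to $\beta$. For fully standard normal designs, we prove failure only from the zero start. It would be useful to know whether a random order of updates always restores a breakdown point that is independent of $K$.

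## 6 Appendix

### 6.1 A Uniform Bound on Subgradients

Put $\mu=\sqrt{2/\pi}$. The first lemma is a standard symmetrization estimate.

**Lemma 1.** *Let $z_1,\dots,z_{n'}$ be iid $\mathcal N(0,I_q)$, where $q\le n'$ and $n'\ge2$. Let $\varepsilon_1,\dots,\varepsilon_{n'}$ be iid and independent of them, and define $\psi$ by (3). Put $F(h)=\sum_i|z_i^Th-\varepsilon_i|$. There is a random variable $\Delta$ with $E\Delta\le C\sqrt{n'q\log n'}$, for an absolute constant $C$, such that*

$$\Big\|g-n'\mu\,\psi(\|h\|)\frac h{\|h\|}\Big\|\le\Delta\qquad\text{for all }h\ne0\text{ and }g\in\partial F(h).$$

*If $P(\varepsilon_1=0)=0$, this also holds at $h=0$ with centering zero. If $\varepsilon_i\equiv0$, then $\psi(r)=1$ for $r>0$, and $|F(h)-n'\mu\|h\||\le\Delta\|h\|$.*

*Proof.* For a unit vector $e$, the directional derivative of $F$ is $\sum_iD_i(h,e)$, where

$$D_i=z_i^Te\,\operatorname{sgn}(z_i^Th-\varepsilon_i)+|z_i^Te|\,I(z_i^Th=\varepsilon_i).$$

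A standard normal $Z$ satisfies $E\{Z\operatorname{sgn}(rZ-a)\}=\mu\exp(-a^2/(2r^2))$. Hence $ED_i=\mu\psi(\|h\|)e^Th/\|h\|$. The mean is zero in the stated case $h=0$.

Every subgradient satisfies $e^Tg\le\sum_iD_i$. We may therefore take $\Delta$ to be twice the supremum of $\sum_i(D_i-ED_i)$ over $h$ and over $e$ in a $1/2$-net of the sphere with at most $5^q$ points.

An arrangement of $n'$ hyperplanes in $\mathbb R^q$ has at most $(2n'+1)^q$ faces. Given the data, the vector $(D_i)_i$ thus takes at most $5^q(2n'+1)^q$ values. Each has norm at most the operator norm of the matrix with rows $z_i^T$, whose mean is at most $2\sqrt{n'}$. Symmetrization and the maximal inequality for finitely many Rademacher sums give the bound on $E\Delta$. When $\varepsilon_i\equiv0$, the last claim follows from $F(h)=h^Tg$. ∎

Write $2Q=F_0+F_1+2n\sum_k\lambda_k\|b_k\|$, where $F_0$ and $F_1$ are the sums of absolute residuals over the first $n-m$ and the last $m$ observations. Define

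$$G(b)=(n-m)\,\mu\,\psi(\|b-\beta\|)\frac{b-\beta}{\|b-\beta\|},\qquad G(\beta)=0 .$$

Assumption (A3) implies that $p+1\le m$ for large $n$. By Lemma 1 and (A3), every $g\in\partial F_0(b)$, for every $b$, satisfies

$$\|g-G(b)\|\le\Delta_0,\qquad \Delta_0=O_p(\sqrt{np\log n})=o_p(m/K).\tag{6}$$

Now apply the lemma with zero errors to each group of the last $m$ predictors. The $K$ resulting variables $\Delta$ have total mean $O(K\sqrt{md\log n})=o(m)$. Therefore

$$\max_k\ \max_{\|e\|=1}\Big|\sum_{i>n-m}|x_{ik}^Te|-\mu m\Big|=o_p(m).\tag{7}$$

### 6.2 Proof of Theorem 1

The criterion $Q$ is coercive and does not increase along the iterates, so the iterates are bounded. Given a cluster point $b^0$, pass to a subsequence along which the next $K$ iterates also converge, to $b^1,\dots,b^K$. After a cyclic relabeling, $b^k$ differs from $b^{k-1}$ only in group $k$. By continuity, $b^k$ minimizes $Q$ over that group, and $Q(b^0)=\dots=Q(b^K)$.

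It follows that $Q$ is constant on the segment from $b^{k-1}$ to $b^k$. Each of its convex summands is then affine on that segment. A subgradient of $F_0$ at the midpoint is consequently a subgradient at both ends, and (6) gives

$$\|G(b^k)-G(b^{k-1})\|\le2\Delta_0 .$$

By optimality, some subgradient of $Q$ at $b^k$ has zero $k$th block. By (7), the $k$th block of any subgradient of $F_1$ has norm at most $\mu m+o_p(m)$, whatever the responses. Hence, uniformly in $k$,

$$\|G(b^0)_k\|\le\mu m+o_p(m)+2n\lambda_k+(2K+1)\Delta_0=\mu m+o_p(m).$$

Taking the Euclidean norm over $k$ yields $(n-m)\psi(\|b^0-\beta\|)\le(1+o_p(1))\,m\sqrt K$. ∎

### 6.3 Proof of Theorem 2

For every $k$, we have $\|G(0)_k\|=\mu m\,\psi(\|\beta\|)/\kappa\le\alpha\mu m$. Let $e$ be a unit direction within group $k$. By (6) and (7), the directional derivative of $2Q$ at zero along $e$ is at least

$$-\alpha\mu m-\Delta_0+\sum_{i>n-m}|x_{ik}^Te|+2n\lambda_k\ge(1-\alpha)\mu m-o_p(m).$$

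With probability tending to one, this is positive for all $k$ and $e$. Convexity completes the proof. ∎

### 6.4 Proof of Theorem 3

Throughout this section, $c$ and $C$ denote positive constants that depend only on $L$ and $\alpha$.

**Geometry.** Let $v_0,\dots,v_{J-1}$ be the standard basis of $\mathbb R^J$, and put $v_J=v_0$. For $k=jL+l$ with $0\le l\le L$, define the unit vectors

$$\phi_k=(-1)^k\{\cos(l\omega)v_j+\sin(l\omega)v_{j+1}\}.$$

The two definitions at a multiple of $L$ agree, and $\phi_K=\phi_0$ because $K$ is even. For $1\le l\le L$, put

$$\xi_k=\frac{\phi_k-\phi_{k-1}}{2\rho}=(-1)^k\big\{\cos((l-\tfrac12)\omega)v_j+\sin((l-\tfrac12)\omega)v_{j+1}\big\}.$$

These are unit vectors with $\sum_k\xi_k=0$ and $\phi_k^T\xi_k=\rho$. The reflection $U_k=I-2\xi_k\xi_k^T$ therefore satisfies

$$U_k\phi_k=\phi_{k-1}.\tag{8}$$

For any $a\in\mathbb R^J$, we have $\sum_k(\xi_k^Ta)^2\le L\sum_j\{(v_j^Ta)^2+(v_{j+1}^Ta)^2\}=2L\|a\|^2$. Define

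$$A(b)=\sum_k\xi_kb_k^T\in\mathbb R^{J\times d},\qquad N(b)=\sqrt{\|A(b)\|^2+\tau^2}.$$

Then $\|A(b)\|\le\sqrt{2L}\|b\|$ and $A(\beta)=0$. If $Z_i$ is the matrix with rows $z_{ij}^T$, then (4) gives $x_i^Tb=\langle Z_i,A(b)\rangle$. This proves the claims in Section 3.1.

**One sweep.** The key estimate is deterministic. Put $c_*=(1-\alpha)/4$.

**Lemma 2.** *There are $c_0\in(0,c_*]$, $\gamma\in(0,1)$ and $C$, depending only on $L$ and $\alpha$, with the following property. Let $0\le\theta\le\alpha\rho$ and $k'\le K$. Suppose that the matrices $A_0,\dots,A_{k'}$, with $N_k=(\|A_k\|^2+\tau^2)^{1/2}$, satisfy*

$$A_k=A_{k-1}+\xi_kh_k^T,\qquad A_k^T\xi_k=N_k(\theta u+\delta_k),\qquad\sum_{k\le k'}\|\delta_k\|^2\le c_0^2.\tag{9}$$

*Put $V_k=N_k-(\theta/\rho)\phi_k^TA_ku$. Then*

$$\max_kN_k\le CV_0,\qquad\Big(\sum_k\|h_k\|^2\Big)^{1/2}\le C(1+\theta\sqrt K)V_0 .$$

*If $k'=K$, then also $V_K\le\gamma V_0+C\tau$.*

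*Proof.* Note that $(1-\alpha)N_k\le V_k\le2N_k$. Put $w_k=\theta u+\delta_k$ and $\zeta_k=-(A_{k-1}+A_k)^T\xi_k$. Direct calculation gives

$$U_kA_{k-1}=A_k+\xi_k\zeta_k^T,\qquad h_k=2N_kw_k+\zeta_k.\tag{10}$$

In particular, $|N_k-N_{k-1}|\le\|\zeta_k\|$. By (8) and (10), $\phi_{k-1}^TA_{k-1}=\phi_k^TA_k+\rho\zeta_k^T$, so

$$V_{k-1}-V_k=N_{k-1}-N_k-\theta u^T\zeta_k .$$

Since $\|w_k\|\le(1+\alpha)/2$, we have $1-\|w_k\|^2\ge2c_*$. Taking norms in (10) then gives

$$N_{k-1}^2=N_k^2+2N_kw_k^T\zeta_k+\|\zeta_k\|^2\ge(N_k+w_k^T\zeta_k)^2+2c_*\|\zeta_k\|^2 .$$

If $N_{k-1}=0$, then $\zeta_k=0$ and $N_k=0$, and such steps contribute nothing below. In particular, we may assume $V_0>0$. If $N_{k-1}>0$, use the inequality $N_{k-1}-x\ge(N_{k-1}^2-x^2)/(2N_{k-1})$, valid for all real $x$, to obtain

$$V_{k-1}-V_k\ge\frac{c_*\|\zeta_k\|^2}{N_{k-1}}+\delta_k^T\zeta_k\ge\frac{c_*\|\zeta_k\|^2}{2N_{k-1}}-\frac{N_{k-1}\|\delta_k\|^2}{2c_*}.$$

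Thus $V_k\le(1+C\|\delta_k\|^2)V_{k-1}$, which proves $\max_kN_k\le CV_0$. Write $\|\zeta\|^2=\sum_k\|\zeta_k\|^2$, and define $\|\delta\|$ in the same way. Summing over $k$ gives

$$V_0-V_{k'}\ge c\,\|\zeta\|^2/V_0-CV_0\|\delta\|^2.\tag{11}$$

Since $V_{k'}\ge0$, we get $\|\zeta\|\le CV_0$. The bound on the $h_k$ now follows from (10).

It remains to show that $\|\zeta\|$ is large over a full sweep. Let $k'=K$, and let $a_j=A_0^Tv_j$. Fix $0\le j\le J-2$ and put $k=jL+1$. The earlier steps involve only $v_0,\dots,v_j$, so $A_{k-1}^Tv_{j+1}=a_{j+1}$. The unit vector $e=-\sin(\omega)v_j+\cos(\omega)v_{j+1}$ satisfies

$$U_ke=v_{j+1},\qquad\xi_k+\xi_{k+1}=\pm2\sin(\omega/2)\,e .$$

By (10), $\|A_k^Te-a_{j+1}\|\le\|\zeta_k\|$. On the other hand, (9) and the definition of $\zeta_{k+1}$ give

$$A_k^T(\xi_k+\xi_{k+1})=\theta(N_k-N_{k+1})u+N_k\delta_k-N_{k+1}\delta_{k+1}-\zeta_{k+1}.$$

Therefore

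$$\|a_{j+1}\|\le C\big(\|\zeta_k\|+\|\zeta_{k+1}\|+V_0\|\delta_k\|+V_0\|\delta_{k+1}\|\big).$$

The pairs $\{k,k+1\}$ are disjoint as $j$ varies, because $L\ge2$. Hence

$$\Big(\sum_{j\ge1}\|a_j\|^2\Big)^{1/2}\le C(\|\zeta\|+V_0\|\delta\|).$$

For the remaining row, the first step gives

$$\rho a_0+\sin(\omega/2)a_1=-A_0^T\xi_1=N_1w_1+\zeta_1 .$$

Since $\theta N_1\le\alpha\rho N_0+\|\zeta_1\|$, this implies $\|a_0\|\le\alpha N_0+C(\|\zeta\|+V_0\|\delta\|)$. Combining the rows,

$$N_0\le\tau+\alpha N_0+C(\|\zeta\|+V_0\|\delta\|).$$

None of these constants depends on $c_0$. For small $c_0$, we conclude that $V_0\le C(\tau+\|\zeta\|)$. Since also $V_0\ge(1-\alpha)\tau$, it follows that $\|\zeta\|^2/V_0\ge cV_0-C\tau$. Substituting into (11) yields

$$V_K\le(1-c+Cc_0^2)V_0+C\tau .$$

Decreasing $c_0$ once more proves the lemma. ∎

**The actual updates satisfy (9).** Apply Lemma 1 with zero errors to the standard normal vectors $(Z_i,-g_i)$, at the argument $(A(b),\tau)$. This gives a random variable $\eta=O_p(\sqrt{p\log n/m})=o_p(1/K)$ such that, for all $b$,

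$$\big|F_1(b)/(\mu m)-N(b)\big|\le\eta N(b).\tag{12}$$

Moreover, when $N(b)>0$, every subgradient of $F_1/(\mu m)$ at $b$ has blocks

$$\Gamma^T\xi_k,\quad k=1,\dots,K,\qquad\text{where }\|\Gamma-A(b)/N(b)\|\le\eta.\tag{13}$$

Let $\Phi=(2Q-F_1)/(\mu m)$ be the rest of the normalized criterion, and put $\theta=\psi(R)/\kappa$. Then $\theta\le\alpha\rho$ and $\theta\sqrt K\le1/\nu$. With $\chi(r)=(n-m)\psi(r)/(mr)$, we have

$$G(b)_k/(\mu m)=\chi(\|b-\beta\|)(b_k-\beta_k),\qquad\chi(R)\beta_k=\theta u .$$

Both $\psi(r)$ and $r\psi'(r)$ lie in $[0,1]$. Thus, for $r\ge R/2$,

$$\chi(r)\le\frac2{\nu R},\qquad|\chi'(r)|\le\frac4{\nu R^2}.$$

Set $c_1=c_0/7$ and $\mathcal B=\{b:\|b\|\le c_1\nu R\}$. By (6), for $b\in\mathcal B$, the $k$th block of every subgradient of $\Phi$ differs from $-\theta u$ by at most

$$\frac{4c_1}{\sqrt K}+\frac{2\|b_k\|}{\nu R}+\eta_k,\qquad\eta_k=\frac{\Delta_0+2n\lambda_k}{\mu m}.\tag{14}$$

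From now on, work on the event

$$\sqrt K\,\eta+\frac{\sqrt K\Delta_0+2n\bar\lambda}{\mu m}\le c_1 .$$

Its probability tends to one by (6) and (A3), and it does not depend on the run.

Consider a full or partial sweep whose iterates all lie in $\mathcal B$. Let $A_k$ be the value of $A(b)$ after group $k$ is updated, and let $h_k$ be the change in $b_k$. At that point, some subgradient of $Q$ has zero $k$th block. By (13) and (14), $A_k^T\xi_k=N_k(\theta u+\delta_k)$, where $\|\delta_k\|$ is at most (14) plus $\eta$. If $N_k=0$, we take $\delta_k=0$.

The updated blocks all belong to the latest iterate, so their combined norm is at most $c_1\nu R$. Hence $\|\delta\|\le4c_1+2c_1+c_1=c_0$, and Lemma 2 applies.

We also need a bound on a single update that does not assume where it ends. Let $b\in\mathcal B$. By (12), (14) and the convexity of $\Phi$, adding $h$ to group $k$ changes $2Q/(\mu m)$ by at least

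$$(1-\eta)\{\|h\|-N(b)\}-(1+\eta)N(b)-(\alpha+c_0)\|h\|\ge2c_*\|h\|-2N(b).$$

An update cannot increase $Q$, so

$$\|h\|\le N(b)/c_*.\tag{15}$$

**The iterates stay in $\mathcal B$.** Let $W_t$ be the value of $N(b)-(\theta/\rho)\phi_0^TA(b)u$ at the start of sweep $t$, after $s_t$ is added. This function is $2\sqrt{2L}$-Lipschitz in $b$.

Suppose that all iterates up to some moment in the first $T$ sweeps lie in $\mathcal B$. Since $\phi_K=\phi_0$, Lemma 2 gives

$$W_0\le C(\|s_0\|+\tau),\qquad W_{t+1}\le\gamma W_t+C(\tau+\|s_{t+1}\|)$$

for the sweeps begun so far. Their values $W_t$ therefore sum to at most $CS$. By Lemma 2, sweep $t$ moves $b$ by at most $CW_t/\nu$ and keeps $N(b)\le CW_t$. Thus every iterate so far satisfies

$$\|b\|\le C_2S/\nu,\qquad N(b)\le C_2S,\tag{16}$$

where $C_2$ depends only on $L$ and $\alpha$.

The next operation is either a perturbation, of norm at most $S$, or an update, of norm at most $C_2S/c_*$ by (15). The next iterate therefore has norm at most $(C_2+1+C_2/c_*)S/\nu$. It lies in $\mathcal B$ whenever $S\le c\nu^2R$ with $c$ small enough.

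By induction, (16) holds throughout the first $T$ sweeps. Every point of $\mathcal B$ is at distance at least $R/2$ from $\beta$, which proves (a).

In case (b), we have $S=\|s_0\|$ for every $T$, and $W_t\le C\gamma^t\|s_0\|$. Sweep $t$ moves the iterate by at most $C\gamma^t\|s_0\|/\nu$. Summing this geometric series proves (b). ∎

### 6.5 Proof of Theorem 4

At $\hat\beta$, there are subgradients $g^{(0)}$ of $F_0$ and $g^{(1)}$ of $F_1$ with $\|g^{(0)}+g^{(1)}\|\le2n\bar\lambda$.

For (a), write $x_i=\Sigma^{1/2}z_i$ for $i>n-m$, where $\Sigma\preceq\Lambda I_p$ and the $z_i$ are standard normal. Lemma 1 gives

$$\|g^{(1)}\|\le\max_{\|e\|=1}\sum_{i>n-m}|x_i^Te|\le\sqrt\Lambda\,(\mu m+o_p(m)).$$

The claim follows from (6) and (A3).

For (b), put $h=\hat\beta-\beta$, so that $A(h)=A(\hat\beta)$. If $A(h)=0$, then $x_i^Th=0$ for all $i>n-m$, and $h^Tg^{(1)}=0$. Otherwise, (13) gives

$$h^Tg^{(1)}=\mu m\langle\Gamma,A(h)\rangle\ge-\mu m\eta\sqrt{2L}\,\|h\| .$$

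Taking the inner product of $g^{(0)}+g^{(1)}$ with $h$ and using (6), we obtain

$$(n-m)\mu\,\psi(\|h\|)\le\Delta_0+2n\bar\lambda+\mu m\eta\sqrt{2L}=O_p\big(\sqrt{np\log n}+n\bar\lambda\big).$$

This is the stated bound. Consistency follows from (A3), because $\psi(r)>0$ for $r>0$ and $\psi$ is increasing. ∎
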